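# Minimax-Optimal Imitation Learning with Latent Actions and Suboptimal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert demonstrations are scarce, while transitions collected with poor or random actions are often plentiful. TRAIL (Yang, Levine and Nachum, 2021) uses such transitions to learn latent actions and then clones the expert in the latent space. How much can latent actions help? We answer this question up to universal constants for finite state spaces and arbitrary stochastic experts.

We first sharpen the main theorem of TRAIL, for the same policy, so that each of its three coefficients is optimal. We then give an algorithm that selects an action encoder from a class $\Phi$ without fitting a transition model. Suppose the initial distribution is known and $\Phi$ contains an exact encoder with $|Z|$ equally large action classes. The algorithm matches the expert's state visitation to total variation error $\delta$ from $O(|S|/\delta^2)$ expert pairs and $O(H\kappa|Z|(|S|\log|Z|+\log|\Phi|)/\delta^2)$ suboptimal transitions. Here $H$ is the effective horizon and $\kappa$ measures state coverage. The guarantee of TRAIL requires $H^2|Z||S|/\delta^2$ expert pairs even after perfect pretraining. Our full bound also covers inexact encoders and an unknown initial distribution. A lower bound matches all of its terms with no logarithmic gap.

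## 1 Introduction

An imitation learner often has a few demonstrations and a large log of unrelated behavior. The log does not show what the expert wants, but it does show which actions have the same effect. A learner that groups those actions might need far fewer demonstrations.

Yang et al. (2021) formalized this idea. Their main theorem bounds the imitation error by a transition loss, a decoding loss and a latent cloning loss. With an oracle encoder and $n$ expert pairs, the last loss contributes $H\sqrt{|Z||S|/n}$. Their analysis leaves open whether the coefficients are sharp, how much suboptimal data is needed to choose an encoder, and whether cloning is the best use of the encoder.

We settle these questions by measuring errors in the Bellman flow equations in a norm adapted to the flow itself. This leads to an algorithm, *Latent Action Reweighting* (LAR). For each candidate encoder, LAR weights the suboptimal transitions according to their state and latent action. It seeks weights that reproduce the expert's states and nearly satisfy the flow equations, and it reads a latent policy off those weights. It needs no knowledge of the coverage or of the quality of the encoders.

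Our contributions are (i) a version of the TRAIL bound with optimal coefficients, (ii) an end-to-end guarantee in which the cost of representation learning is $\log|\Phi|$ times a *latent* coverage coefficient, and (iii) a matching minimax lower bound. The resulting rate changes the explanation of why latent actions help. The factor $|Z|$ in the expert sample complexity can be removed with no pretraining at all. What a good encoder reduces is the amount of *suboptimal* data needed to remove the horizon from the expert sample complexity.

## 2 Related Work

The closest work on *representations for imitation* is TRAIL, which builds on the state representation bounds of Nachum and Yang (2021). Cao and Xie (2026) prove upper and lower bounds for cloning through a given action quantizer, with upper bounds that rely on stable dynamics. We assume no stability, and we account for the cost of selecting the encoder.

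For *behavioral cloning* (BC), trajectory-level KL and Hellinger arguments are known to improve the dependence on the horizon (Tiapkin et al., 2023; Foster et al., 2024). The coefficient of the cloning term in our Theorem 1 also follows from such arguments, so the new part of that theorem is the two off-policy coefficients. Rajaraman et al. (2020) showed that replaying the empirical expert policy has an expected value gap independent of the number of actions, and that known dynamics reduce compounding error. Our Lemma 9 is a counterpart of their first result for the total variation error of the realized policy.

Among methods for *imitation with offline dynamics data*, Chang et al. (2021) and Park and Yang (2022) match distributions inside a learned model. They already show that an accurate model removes compounding from the expert term. After division by the horizon, the leading offline term of Chang et al. in tabular problems is $\tilde O(H\sqrt{C|S|^2|A|/m})$, where $C$ bounds the state-action density ratio and $m$ is the offline sample size. They treat episodic problems and allow action-dependent costs, whereas we use the discounted state visitation criterion of TRAIL. With the identity encoder, our offline term is at most $O(\sqrt{HC|S||A|\log|A|/m})$. With a good encoder class it involves neither $C$ nor $|A|$.

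We use several existing ideas. Reweighting data to satisfy flow equations underlies marginalized importance sampling (Liu et al., 2018; Nachum et al., 2019) and its uses in imitation and offline RL (Ma et al., 2022; Zhan et al., 2022). Our variance calculation is a form of the total variance argument of Azar et al. (2013). Truncation of heavy-tailed weights in MDPs is studied by Mehrabi and Wager (2024). Our coverage coefficient is a conditional value at risk (Rockafellar and Uryasev, 2000). The lower bound in $\log|\Phi|$ adapts the random codebook argument behind soft covering (Wyner, 1975; Cuff, 2013).

## 3 Preliminaries

**Markov decision process.** The state space $S$ and action space $A$ are finite. The transition kernel is $\mathcal T$, the initial distribution is $\mu$, and the discount is $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$ has state kernel $P^\pi$ and visitation distribution $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\mu(P^\pi)^t$. We write $\rho(f)$ for the integral of $f$ against a measure $\rho$. The symbols $\lesssim$ and $\gtrsim$ hide only universal constants.

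**Learning goal.** The expert $\pi_*$ is any stationary policy, and $d^*=d^{\pi_*}$. As in TRAIL, the error of $\pi$ is
$$\mathrm{Diff}(\pi,\pi_*)=D_{\rm TV}(d^\pi,d^*).$$

**Data.** The learner receives three independent i.i.d. samples:

- $n\ge1$ expert pairs, with $s\sim d^*$ and $a\sim\pi_*(s)$;
- $m\ge1$ suboptimal transitions, with $s\sim d^{\rm off}$, $a\sim\mathrm{Unif}(A)$ and $s'\sim\mathcal T(s,a)$;
- $m_0\ge0$ initial states drawn from $\mu$.

The case $m_0=0$ is the data model of TRAIL, and $m_0=\infty$ means that $\mu$ is known. The distribution $d^{\rm off}$ is unknown and is positive wherever $d^*$ is. Let $w=d^*/d^{\rm off}$, with $0/0=0$, and let $\chi^2=d^{\rm off}((w-1)^2)$.

**Latent actions.** An encoder is a map $\phi:S\times A\to Z$, where $Z$ is finite and $|Z|\ge2$. Its *fibers* are the sets $\{a:\phi(s,a)=z\}$. Let $q_\phi(z|s)$ be the fraction of actions in a fiber, and let $\eta_\phi$ be the smallest positive value of $q_\phi$. The optimal decoder $\pi_{\alpha^*}(s,z)$ is uniform on the fiber. The latent expert $\pi_{*,Z}(s)$ is the law of $\phi(s,a)$ under $a\sim\pi_*(s)$.

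A latent model $\mathcal T_Z$ has transition loss
$$J_{\rm T}(\mathcal T_Z,\phi)=\mathbb E_{s\sim d^{\rm off},\,a\sim{\rm Unif}(A)}\,D_{\rm KL}\big(\mathcal T(s,a)\,\|\,\mathcal T_Z(s,\phi(s,a))\big).$$
Its minimum over $\mathcal T_Z$, written $J_{\rm T}(\phi)$, is attained by averaging $\mathcal T$ over each fiber. We call $\phi$ *exact* if $J_{\rm T}(\phi)=0$.

**Coverage.** For a finite measure $\rho$ on $S$ and a function $r\ge0$, define
$$\mathrm{Tail}(\rho,r)=\min_{c\ge0}\big\{c+H\rho\big((r-c)_+\big)\big\}.$$
When $\rho$ is a probability measure, this is the mean of $r$ over its largest $1/H$ fraction. The state and latent coverage coefficients are
$$\kappa=\mathrm{Tail}(d^*,w),\qquad \kappa_\phi=\mathrm{Tail}(d^*,r_\phi),\qquad r_\phi(s)=w(s)\sum_z\frac{\pi_{*,Z}(z|s)}{q_\phi(z|s)}.$$
They satisfy
$$\kappa\le\min\{\|w\|_\infty,\ 2+H\chi^2\},\qquad \kappa\le\kappa_\phi\le\kappa/\eta_\phi. \tag{1}$$
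For the $\chi^2$ bound, take $c=2$ and use $w(w-2)_+\le(w-1)^2$. The bounds on $\kappa_\phi$ hold because $\mathrm{Tail}$ is monotone and positively homogeneous in $r$.

## 4 Optimal Imitation Learning with Latent Actions

We begin with the policy analyzed by TRAIL (Theorem 1). We then give an end-to-end sample complexity bound (Theorem 3) and the algorithm that attains it. All proofs are in the appendix.

### 4.1 A Sharp Performance Bound

For a decoder $\pi_\alpha$ and a latent policy $\pi_Z$, set
$$\mathcal E_{\rm DE}=\mathbb E_{s\sim d^{\rm off},\,z\sim\pi_{*,Z}(s)}D_{\rm KL}\big(\pi_{\alpha^*}(s,z)\|\pi_\alpha(s,z)\big),\qquad \mathcal E_{\rm BC}=\mathbb E_{s\sim d^*}D_{\rm KL}\big(\pi_{*,Z}(s)\|\pi_Z(s)\big).$$
Let $\mathcal E^{\max}_{\rm DE}\ge\mathcal E_{\rm DE}$ be the version with a maximum over $z$ in place of the expectation. Theorem 1 of Yang et al. (2021) states that
$$\mathrm{Diff}(\pi_\alpha\circ\pi_Z,\pi_*)\le\frac{\gamma H}{\sqrt2}\Big[|A|(1+\chi)\sqrt{J_{\rm T}(\mathcal T_Z,\phi)}+(1+\chi)\sqrt{\mathcal E_{\rm DE}^{\max}}+\sqrt{\mathcal E_{\rm BC}}\Big]. \tag{2}$$

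**Theorem 1.** *For every $\phi$, $\mathcal T_Z$, $\pi_\alpha$ and $\pi_Z$,*
$$\mathrm{Diff}(\pi_\alpha\circ\pi_Z,\pi_*)\le 11\Big[2\sqrt{H\kappa|A|\,J_{\rm T}(\mathcal T_Z,\phi)}+\sqrt{H\kappa\,\mathcal E_{\rm DE}}+\sqrt{H\,\mathcal E_{\rm BC}}\Big].$$

By (1), $\sqrt{H\kappa}\le\sqrt{2H}+H\chi$. Thus Theorem 1 implies (2) up to a constant, and it always saves a factor of order $\sqrt{|A|}$ in the first term. When the state density ratio is bounded by a constant, it saves a further $\sqrt H$ in every term. Also, $\mathcal E_{\rm DE}$ is at most $1/\eta_\phi$ times the decoder's excess log-loss on the offline distribution, so the training objective controls it directly.

None of the three coefficients can be lowered by more than a constant factor.

**Proposition 2.** *Fix $H\ge2$, $|A|\ge2$, $\lambda\ge1$ and $\Delta\in(0,1/2]$. For each of the conditions*
$$J_{\rm T}(\mathcal T_Z,\phi)\le\frac{\Delta^2}{H\lambda|A|},\qquad \mathcal E_{\rm DE}\le\frac{\Delta^2}{H\lambda},\qquad \mathcal E_{\rm BC}\le\frac{\Delta^2}{H},$$
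*there is an instance that satisfies it, has the other two losses equal to zero, has $\kappa\le2\lambda$ and $H\chi^2\le\lambda$, and has $\mathrm{Diff}(\pi_\alpha\circ\pi_Z,\pi_*)\ge\Delta/8$.*

### 4.2 Sample Complexity with an Unknown Encoder

The learner is now given a finite class $\Phi$ of encoders in place of an oracle. Let
$$L=|S|\log|Z|+\log|\Phi|.$$

**Theorem 3.** *On every instance, the policy $\hat\pi$ returned by LAR satisfies*
$$\mathbb E\,\mathrm{Diff}(\hat\pi,\pi_*)\lesssim\min\left\{\sqrt{\frac{H|S|}{n}},\ \ \sqrt{\frac{|S|}{n}}+\sqrt{\frac{|S|}{m_0}}+\min_{\phi\in\Phi}\left[\sqrt{H\kappa|A|\,J_{\rm T}(\phi)}+\sqrt{\frac{H\kappa_\phi L}{m}}\right]\right\}.$$

The first branch improves the term $H\sqrt{|Z||S|/n}$ in Theorem 2 of Yang et al. by a factor $\sqrt{H|Z|}$, and it has no pretraining error. In the second branch, the expert term is free of $H$, $|Z|$ and $|A|$, and there is no decoding term.

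For an exact encoder, the offline term depends on coverage of the expert's *latent* actions. The expert's raw actions need never occur in the suboptimal data. The term also does not pay for the roughly $|S|^2|Z|$ parameters of a latent transition model. If the fibers have equal size, then $\kappa_\phi\le\kappa|Z|$, which gives the sample sizes in the abstract.

### 4.3 LAR: Latent Action Reweighting

**Flows.** Add a terminal symbol $\dagger$ to $S$, and extend each $g:S\to\mathbb R$ by $g(\dagger)=0$. A *flow* is a nonnegative measure $F$ on $S\times(S\cup\{\dagger\})$ such that $F(s,\dagger)=F_1(s)/H$, where $F_1$ is the first marginal. One transition defines the flow
$$e_{s,s'}=\gamma\,\delta_{(s,s')}+(1-\gamma)\,\delta_{(s,\dagger)}.$$
With $\nabla g(s,s')=g(s)-g(s')$, define
$$\|g\|_F^2=\frac{F((\nabla g)^2)}{H}+\frac{\|g\|_\infty^2}{H^2},\qquad \mathrm{Res}_\mu(F)=\sup_{\|g\|_F\le1}\Big|F(\nabla g)-\frac{\mu(g)}H\Big|.$$
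The residual vanishes exactly when $F$ satisfies the Bellman flow equations. The norm is scaled so that value functions have constant size.

**Candidates.** A candidate is an encoder $\phi\in\Phi$ together with weights $W:S\times Z\to[0,\infty)$ that vanish on empty fibers. We suppress $\phi$ in the notation. The candidate's policy $\pi_W$ draws $z$ with probability proportional to $q_\phi(z|s)W(s,z)$ and then draws a uniform action from the fiber. It is arbitrary where $W(s,\cdot)=0$.

Put $\varepsilon=L/m$ and $r_W(s)=\sum_zW(s,z)$. The empirical flow and the coverage penalty are
$$\hat F_W=\frac1m\sum_{i=1}^mW(s_i,\phi(s_i,a_i))\,e_{s_i,s_i'},\qquad U(F,W)=\sqrt{H\varepsilon\,\mathrm{Tail}(F_1,r_W)}+H\varepsilon\|r_W\|_\infty.$$

**Selection.** Let $\hat d$ and $\hat\mu$ be the empirical distributions of the expert states and the initial states. Let $\pi_{\rm BC}$ be the empirical conditional distribution of the expert's actions, arbitrary at unseen states. Put $\tau=\sqrt{H|S|/n}$. LAR has two steps.

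1. Find a candidate that minimizes the score
$$\|(\hat F_W)_1-\hat d\|_1+\mathrm{Res}_{\hat\mu}(\hat F_W)+U(\hat F_W,W)+\sqrt{|S|/m_0}.$$
2. Return its policy $\pi_W$ if the score is below $\min\{1,\tau\}$. Otherwise return $\pi_{\rm BC}$.

If $m_0=0$, LAR returns $\pi_{\rm BC}$. Otherwise a minimizer exists, because the score is continuous and coercive in $W$. Our guarantee is statistical, and we make no claim about the running time of step 1.

## 5 Minimax Optimality

Given $\Phi$, call an instance *$(\lambda,\eta,J)$-admissible* if $\kappa\le\lambda$ and some $\phi\in\Phi$ has $\eta_\phi\ge\eta$ and $|A|J_{\rm T}(\phi)\le J$. By (1) and Theorem 3, the expected error of LAR on such instances is $O(\Psi)$, where
$$\Psi=\min\left\{1,\ \sqrt{\frac{H|S|}n},\ \sqrt{\frac{|S|}n}+\sqrt{\frac{|S|}{m_0}}+\sqrt{H\lambda J}+\sqrt{\frac{H\lambda L}{\eta m}}\right\}.$$

**Theorem 4.** *There is a universal constant $C_0$ with the following property. Let $|S|\ge5$, $H\ge2$, $\lambda\ge2$, $0<\eta\le1/16$, $J\ge0$ and $L\ge C_0|S|$, and let the sample sizes be arbitrary. Then there are $A$, $Z$ and $\Phi$ with $|S|\log|Z|+\log|\Phi|\le L$ such that every learner has $\mathbb E\,\mathrm{Diff}(\hat\pi,\pi_*)\gtrsim\Psi$ on some $(\lambda,\eta,J)$-admissible instance.*

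Thus $\Psi$ is the minimax rate, in the worst case over action spaces and encoder classes of complexity $L$. Three features of the lower bound deserve mention.

**The cost of selecting an encoder is unavoidable.** The learner is never asked to identify the encoder. Even so, in our hard instances it must pay for $\log|\Phi|$ to find a single reliable substitute for the expert's action.

**Initial states matter.** For $m_0=0$, the rate is $\min\{1,\sqrt{H|S|/n}\}$ for every $m$, and plain BC attains it. A worst-case gain from suboptimal transitions therefore requires information about $\mu$.

**Latent cloning is suboptimal.** Cloning can have error of order $\min\{1,\sqrt{H|S|/n}\}$ even with an exact encoder and its optimal decoder (Appendix B.4). On the same instances, LAR has error $O(\sqrt{|S|/n})$ once $m$ and $m_0$ are large.

## 6 Conclusion

We obtained the optimal coefficients in the TRAIL performance bound and the minimax rate of the associated learning problem. Suboptimal transitions, together with initial states, remove the horizon from the expert sample complexity. Latent actions determine how many such transitions are needed. The results concern finite state spaces, state visitation error, and expert pairs drawn independently from $d^*$. Efficient implementations and extensions to large state spaces remain open.

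## References

- M. G. Azar, R. Munos, H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- H. Cao, T. Xie (2026). Understanding behavior cloning with action quantization. arXiv:2603.20538.
- J. D. Chang, M. Uehara, D. Sreenivas, R. Kidambi, W. Sun (2021). Mitigating covariate shift in imitation learning via offline data without great coverage. arXiv:2106.03207.
- P. Cuff (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory*.
- D. J. Foster, A. Block, D. Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Q. Liu, L. Li, Z. Tang, D. Zhou (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.
- Y. J. Ma, A. Shen, D. Jayaraman, O. Bastani (2022). Versatile offline imitation from observations and examples via regularized state-occupancy matching. *ICML*.
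- M. Mehrabi, S. Wager (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
- O. Nachum, Y. Chow, B. Dai, L. Li (2019). DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. *NeurIPS*.
- O. Nachum, M. Yang (2021). Provable representation learning for imitation with contrastive Fourier features. arXiv:2105.12272.
- J. Park, L. Yang (2022). Model-based offline imitation learning with non-expert data. arXiv:2206.05521.
- N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran (2020). Toward the fundamental limits of imitation learning. arXiv:2009.05990.
- R. T. Rockafellar, S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk*.
- D. Tiapkin et al. (2023). Demonstration-regularized RL. arXiv:2310.17303.
- A. D. Wyner (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*.
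- M. Yang, S. Levine, O. Nachum (2021). TRAIL: Near-optimal imitation learning with suboptimal data. arXiv:2110.14770.
- W. Zhan, B. Huang, A. Huang, N. Jiang, J. D. Lee (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT*.

# Appendix

## A Proofs of Supporting Lemmas

A function on $S$ that appears inside $F(\cdot)$ is evaluated at the first coordinate. We write $|F|$ for the total mass of $F$.

For a measure $\rho$ and a policy $\pi$, let $F^{\rho,\pi}=\sum_{s,s'}\rho(s)P^\pi(s'|s)e_{s,s'}$, and put $F^*=F^{d^*,\pi_*}$. For $f:S\to[0,1]$, the value function $V=(I-\gamma P^\pi)^{-1}f$ takes values in $[0,H]$. The Bellman equations give, for all $g,b:S\to\mathbb R$,
$$F^*(\nabla g)=\mu(g)/H,\qquad F^{\rho,\pi}(b\nabla V)=\rho(bf),\qquad \mu(V)/H=d^\pi(f). \tag{3}$$
Direct calculation gives
$$(\nabla g)^2=2g\nabla g-\nabla(g^2),\qquad \|g^2\|_F\le2\|g\|_\infty\|g\|_F. \tag{4}$$
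Define
$$\mathrm{Err}(F)=\|F_1-d^*\|_1+\mathrm{Res}_\mu(F),\qquad D(F'|F)=\sup_{\|g\|_F\le1,\ \|b\|_\infty\le1}|(F'-F)(b\nabla g)|.$$
Note that $\mathrm{Err}(F^*)=0$. The first lemma shows that $\mathrm{Err}$ controls the imitation error with no horizon factor.

**Lemma 5.** *For all $\rho$ and $\pi$, $\mathrm{Diff}(\pi,\pi_*)\le4\min\{1,\mathrm{Err}(F^{\rho,\pi})\}$.*

*Proof.* Write $F=F^{\rho,\pi}$. We may assume $\mathrm{Err}(F)\le1$, so $|F|\le2$. Take $f$ and $V$ as above, and let $t=\|V\|_F$. By (3) and (4),
$$F((\nabla V)^2)=2\rho(Vf)-F(\nabla(V^2))\le4H-\mu(V^2)/H+\mathrm{Res}_\mu(F)\|V^2\|_F\le4H+2Ht.$$
Hence $t^2\le5+2t$, so $t\le4$. By (3),
$$|d^\pi(f)-d^*(f)|\le|\mu(V)/H-F(\nabla V)|+\|\rho-d^*\|_1\le4\,\mathrm{Err}(F).$$
Take the supremum over $f$. ∎

Next, $\mathrm{Err}$ is stable in both directions under perturbations measured by $D$.

**Lemma 6.** *Let $F,F'$ be flows and $\delta=D(F'|F)$. Then*
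$$\min\{1,\mathrm{Err}(F')\}\le8\big(\min\{1,\mathrm{Err}(F)\}+\delta\big),\qquad \min\{1,\mathrm{Err}(F)\}\le8\big(\min\{1,\mathrm{Err}(F')\}+\delta\big).$$

*Proof.* We may assume that $\delta\le1/8$ and that one of the two errors is at most $1$. Then one of $|F|,|F'|$ is at most $2$.

The function $g\equiv H$ on $S$ has $\|g\|_F^2=|F|+1$. It satisfies $F(b\nabla g)=F_1(b)$, and likewise for $F'$. Thus $\|F_1-F_1'\|_1\le\delta\sqrt{|F|+1}$. This forces $|F|\le3$, and therefore $\|F_1-F_1'\|_1\le2\delta$.

For general $g$, (4) gives
$$|(F'-F)((\nabla g)^2)|\le4\delta\|g\|_\infty\|g\|_F\le4H\delta\|g\|_F^2.$$
So $\frac12\|g\|_F^2\le\|g\|_{F'}^2\le\frac32\|g\|_F^2$. It follows that
$$\mathrm{Res}_\mu(F')\le\sqrt2\,(\mathrm{Res}_\mu(F)+\delta),\qquad \mathrm{Res}_\mu(F)\le\sqrt2\,\mathrm{Res}_\mu(F')+\delta.$$
Adding the bound on the marginals proves both claims. ∎

We now carry out the change of measure that produces $\kappa$. Let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $h$ is a metric, that $h^2$ is jointly convex and satisfies data processing, and that $h^2\le\min\{2,D_{\rm KL}\}$.

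**Lemma 7.** *Suppose $h(P^\pi(s),P^{\pi_*}(s))\le h_1(s)+h_2(s)$ with $h_1,h_2\ge0$. Put $F=F^{d^*,\pi}$ and*
$$u=\sqrt{H\kappa\,d^{\rm off}(h_1^2)}+\sqrt{H\,d^*(h_2^2)},\qquad M(g)=\max\Big\{\sqrt{F^*((\nabla g)^2)/H},\ \|\nabla g\|_\infty/H\Big\}.$$
*Then*
$$\Gamma(g):=\sup_{\|b\|_\infty\le1}|(F-F^*)(b\nabla g)|\le(5u+2u^2)M(g).$$
*In particular, $D(F|F^*)\le10u+4u^2$.*

*Proof.* We may truncate $h_1$ at $\sqrt2$. Let $\sigma^2(s)$ be the conditional mean of $(\nabla g)^2$ given $s$ under $F^*$. Adding termination does not increase the Hellinger distance between the two kernels. The inequality $|P-Q|\le2\sqrt Q\,|\sqrt P-\sqrt Q|+(\sqrt P-\sqrt Q)^2$ and Cauchy–Schwarz give
$$\Gamma(g)\le2\,d^*\big((h_1+h_2)\sigma\big)+2HM(g)\,d^*(h_1^2+h_2^2). \tag{5}$$

Let $c$ attain the minimum that defines $\kappa$, and put $a=d^{\rm off}(h_1^2)$. Then
$$d^*(w\sigma^2)\le c\,d^*(\sigma^2)+\|\sigma\|_\infty^2\,d^*((w-c)_+)\le H\kappa M(g)^2.$$
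We also have $d^*(h_1\sigma)\le\sqrt{a\,d^*(w\sigma^2)}$ and $d^*(h_2\sigma)\le\sqrt{d^*(h_2^2)\,d^*(\sigma^2)}$. So the first term of (5) is at most $2uM(g)$.

For the second term, note that $d^{\rm off}((w-c)_+^2)\le d^*((w-c)_+)\le\kappa/H$ and $h_1^4\le2h_1^2$. Therefore
$$d^*(h_1^2)\le ca+d^{\rm off}\big((w-c)_+h_1^2\big)\le\kappa a+\sqrt{2\kappa a/H}.$$
The second term of (5) is thus at most $(2u^2+3u)M(g)$. Finally, $M(g)\le2\|g\|_{F^*}$. ∎

The remaining lemmas control sampling error. Call a random variable $X\ge1$ *light* if $\mathbb EX^4$ is bounded by a universal constant.

**Lemma 8.** *Let $\xi_1,\dots,\xi_N$ be i.i.d., let $\ell\ge\log2$, and put $\epsilon=\ell/N$. Consider at most $e^{3\ell}$ functions $B(x,y;\xi)$. Suppose each is bilinear on its own pair of normed spaces of dimension at most $3\ell$, and satisfies*
$$\sqrt{\epsilon\,\mathbb EB(x,y;\xi)^2}+\epsilon\sup_\xi|B(x,y;\xi)|\le\|x\|\|y\|.$$
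*Then there is a light $X$ such that, for all $B$, $x$ and $y$,*
$$\Big|\frac1N\sum_iB(x,y;\xi_i)-\mathbb EB(x,y;\xi)\Big|\le X\|x\|\|y\|.$$

*Proof.* Each unit ball has a $1/4$-net of size at most $9^{3\ell}$. The norm of a bilinear form is at most twice its maximum on the product of the nets. For fixed net points and $t\ge1$, Bernstein's inequality bounds the deviation by $2t$ except with probability $2e^{-t\ell}$. By a union bound, the largest normalized deviation exceeds $4t$ with probability at most $2e^{(17-t)\ell}$. Integrating this tail proves the claim. ∎

Linear forms are covered by taking one of the two spaces to be $\mathbb R$.

**Lemma 9.** *There is a light $X$ such that $\mathrm{Diff}(\pi_{\rm BC},\pi_*)\le96X\min\{1,\tau\}$.*

*Proof.* Assume $\tau\le1$. The flow $F=F^{\hat d,\pi_{\rm BC}}$ is the average of $\sum_{s'}\mathcal T(s'|s_i,a_i)e_{s_i,s'}$ over the expert pairs. These summands are i.i.d. with mean $F^*$.

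Fix $b\in\{\pm1\}^S$. A summand applied to $b\nabla g$ has magnitude at most $2H\|g\|_{F^*}$. By Jensen's inequality, its second moment is at most $H\|g\|_{F^*}^2$. Apply Lemma 8 with $\ell=|S|$ and one linear form for each $b$. It gives $D(F|F^*)\le X(\tau+2\tau^2)\le3X\tau$. Lemmas 5 and 6 finish the proof. ∎

The last lemma treats all encoders and all weights, including arbitrarily large weights, at once. For a fixed candidate, let $F_W=\mathbb E\hat F_W$. Because offline actions are uniform,
$$F_W=F^{\rho,\pi_W},\qquad\text{where }\rho(s)=d^{\rm off}(s)\sum_zq_\phi(z|s)W(s,z). \tag{6}$$
This identity holds whether or not $\phi$ is exact.

**Lemma 10.** *There is a light $X$ such that every candidate, with $U=U(F_W,W)$ and $\hat U=U(\hat F_W,W)$, satisfies*
$$D(\hat F_W|F_W)\le XU,\qquad \hat U\le XU,\qquad U\le X\hat U.$$

*Proof. Step 1: deterministic latent choices.* A *selection* $\zeta$ consists of an encoder $\phi\in\Phi$ and one latent action $z_s$ for each state. There are $e^L$ selections. Put
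$$\hat F_\zeta=\frac1m\sum_i\mathbf 1\{\phi(s_i,a_i)=z_{s_i}\}\,e_{s_i,s_i'},\qquad F_\zeta=\mathbb E\hat F_\zeta,\qquad G_\zeta=\hat F_\zeta-F_\zeta.$$
We claim that there is a light $X_0$ such that
$$|G_\zeta(b\nabla g)|\le X_0\Big(\sqrt{\varepsilon F_\zeta(b(\nabla g)^2)}+2\varepsilon\|g\|_\infty\Big), \tag{7}$$
$$|G_\zeta(v(s)f(s'))|\le X_0\|f\|_\infty\Big(\sqrt{\varepsilon F_\zeta(v^2)}+\varepsilon\|v\|_\infty\Big), \tag{8}$$
for all $\zeta$, all $b\in[0,1]^S$, all $g,v\in\mathbb R^S$ and all $f\in\mathbb R^{S\cup\{\dagger\}}$.

Both follow from Lemma 8 with $\ell=L\ge|S|\log2$, using the expressions in parentheses as norms. For (7), first take one linear form for each $\zeta$ and each $b\in\{0,1\}^S$. A general $b$ is an average of binary vectors, and concavity of the square root extends the bound to it.

*Step 2: general weights.* Fix a candidate and write $r=r_W$. Draw a selection with the candidate's encoder by sampling $z_s\sim W(s,\cdot)/r(s)$, arbitrarily if $r(s)=0$. For every function $\psi$,
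$$\hat F_W(\psi)=\mathbb E_\zeta\hat F_\zeta(r\psi),\qquad F_W(\psi)=\mathbb E_\zeta F_\zeta(r\psi). \tag{9}$$
Let $c\le\|r\|_\infty$ attain $\mathrm{Tail}((F_W)_1,r)$. Split $r=\min\{r,c\}+v$, where $v=(r-c)_+$. Fix $b\in[0,1]^S$ and $\|g\|_{F_W}\le1$.

If $c>0$, apply (7) with the multiplier $b\min\{r,c\}/c$. Averaging over $\zeta$ with (9) and Jensen's inequality gives
$$\mathbb E_\zeta|G_\zeta(\min\{r,c\}\,b\nabla g)|\le X_0\big(\sqrt{H\varepsilon c}+2H\varepsilon c\big).$$
This bound is trivial if $c=0$. Next apply (8) to each of the two terms of $vb\nabla g$, and use $v^2\le rv$:
$$\mathbb E_\zeta|G_\zeta(vb\nabla g)|\le2X_0\big(H\sqrt{\varepsilon F_W(v)}+H\varepsilon\|r\|_\infty\big).$$
The two bounds sum to at most $4X_0U$. Splitting a signed $b$ into its positive and negative parts gives $D(\hat F_W|F_W)\le8X_0U$.

*Step 3: the penalty.* Now let $c\ge0$ be arbitrary and $v=(r-c)_+$. Put $p=F_W(v)$, $\hat p=\hat F_W(v)$ and $a=\sqrt\varepsilon\|r\|_\infty$. Apply (8) to $rv$ and $f\equiv1$, use $(rv)^2\le\|r\|_\infty^2rv$, and average over $\zeta$. This gives
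$$|\hat p-p|\le X_0(a\sqrt p+a^2).$$
Considering the cases $\sqrt p\ge a$ and $\sqrt p<a$ shows that $|\sqrt{\hat p}-\sqrt p|\le2X_0a$.

The first term of $U$ is $\min_c\sqrt{H\varepsilon c+H^2\varepsilon p}$, and the first term of $\hat U$ is the same expression with $\hat p$. Hence
$$|\hat U-U|\le2X_0H\varepsilon\|r\|_\infty\le2X_0\min\{U,\hat U\}.$$
Take $X=8X_0$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Let $\pi=\pi_\alpha\circ\pi_Z$ and $\pi_\phi=\pi_{\alpha^*}\circ\pi_{*,Z}$. At a state $s$, consider the five distributions
$$P^{\pi_*}(s),\quad \sum_z\pi_{*,Z}(z|s)\mathcal T_Z(s,z),\quad P^{\pi_\phi}(s),\quad P^{\pi_\alpha\circ\pi_{*,Z}}(s),\quad P^\pi(s).$$
We bound the four squared Hellinger distances between consecutive entries by convexity and data processing.

- Both $\pi_*$ and $\pi_\phi$ induce the latent law $\pi_{*,Z}$. So each of the first two is at most $\sum_aD_{\rm KL}(\mathcal T(s,a)\|\mathcal T_Z(s,\phi(s,a)))$.
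- The third is at most $\mathbb E_{z\sim\pi_{*,Z}(s)}D_{\rm KL}(\pi_{\alpha^*}(s,z)\|\pi_\alpha(s,z))$.
- The fourth is at most $D_{\rm KL}(\pi_{*,Z}(s)\|\pi_Z(s))$.

Let $h_1$ be the sum of the first three distances and $h_2$ the fourth. By Minkowski's inequality, the quantity $u$ of Lemma 7 is at most the bracket in Theorem 1. It remains to show that $\mathrm{Diff}(\pi,\pi_*)\le11u$. We may assume $u\le1/11$.

Fix $f:S\to[0,1]$, let $V$ be its value function under $\pi$, and write $\Gamma=\Gamma(V)$. By (3), $|d^\pi(f)-d^*(f)|\le\Gamma$. By (3) and (4),
$$F^*((\nabla V)^2)\le2F^*(V\nabla V)\le2d^*(Vf)+2H\Gamma\le2H(1+\Gamma).$$
Since $\|\nabla V\|_\infty\le H$, Lemma 7 gives $\Gamma\le5.2\,u\sqrt{2(1+\Gamma)}$. If $\Gamma>1$, the right side is at most $10.4\,u\,\Gamma<\Gamma$, a contradiction. So $\Gamma\le1$, and then $\Gamma\le10.4\,u$. ∎

### B.2 Proof of Proposition 2

Use one decision state $x$, two absorbing states $\pm$, and a distinguished action $a^\circ$. All components are exact at the absorbing states. There $d^{\rm off}$ is proportional to $d^*$, and $w\le1$.

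*Transition loss.* Start at $x$. The expert plays $a^\circ$, which reaches $+$ with probability $(1+\Delta)/2$. All other actions reach $+$ with probability $1/2$. Use a constant encoder, its optimal decoder, $\pi_Z=\pi_{*,Z}$, and the model that is uniform on $\pm$ at $x$. Set $d^{\rm off}(x)=1/(H\lambda)$. Then $J_{\rm T}\le\Delta^2/(H\lambda|A|)$ and $\mathrm{Diff}=\gamma(1-1/|A|)\Delta/2\ge\Delta/8$.

*Decoding loss.* Start at $x$ with probability $\Delta$, and otherwise at $+$. The action $a^\circ$ leads to $+$, and all others lead to $-$. The expert and the latent policy play $a^\circ$. Use the identity encoder and the true model. At $(x,a^\circ)$, let the decoder return $a^\circ$ with probability only $1/2$. Set $d^{\rm off}(x)=\Delta^2/(H\lambda)$. Then $\mathcal E_{\rm DE}=\Delta^2\log2/(H\lambda)$ and $\mathrm{Diff}=\gamma\Delta/2$.

In both cases $d^*(x)w(x)=\lambda/H$. Hence $\chi^2=d^*(w)-1\le\lambda/H$, and the choice $c=1$ gives $\kappa\le1+\lambda$.

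*Cloning loss.* Keep the last dynamics and encoder, use the optimal decoder, start at $x$, and set $d^{\rm off}=d^*$. The expert plays $a^\circ$ and one other action with probabilities $(1\pm\Delta)/2$. The latent policy plays each with probability $1/2$. Then $\mathcal E_{\rm BC}\le\Delta^2/H$ and $\mathrm{Diff}=\gamma\Delta/2$. ∎

### B.3 Proof of Theorem 3

Put $\bar\tau=\min\{1,\tau\}$ and $a_0=\sqrt{|S|/n}+\sqrt{|S|/m_0}$. If $\sqrt{|S|/m_0}\ge\bar\tau$, then LAR returns $\pi_{\rm BC}$ and Lemma 9 proves the theorem. Assume otherwise, so that $a_0\le2\tau$.

Let $Y=\|\hat d-d^*\|_1+\|\hat\mu-\mu\|_1$. Cauchy–Schwarz gives $(\mathbb EY^2)^{1/2}\le a_0$. The sum of the first two terms of any score differs from $\mathrm{Err}(\hat F_W)$ by at most $Y$. Let $\hat s$ be the minimum score, and let $X$ be the larger of the variables in Lemmas 9 and 10.

*A small score implies a small error.* Suppose LAR returns $\pi_W$. Then $\mathrm{Err}(\hat F_W)\le\hat s+Y$, and Lemma 10 gives $D(\hat F_W|F_W)\le X^2\hat s$. By (6) and Lemmas 5 and 6,
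$$\mathrm{Diff}(\pi_W,\pi_*)\le32(\hat s+Y+X^2\hat s).$$
If LAR returns $\pi_{\rm BC}$, then $\hat s\ge\bar\tau$ and Lemma 9 applies. In both cases, $\mathrm{Diff}(\hat\pi,\pi_*)\le96X^2\min\{\hat s,\bar\tau\}+32Y$. Therefore
$$\mathbb E\,\mathrm{Diff}(\hat\pi,\pi_*)\lesssim\big(\mathbb E\min\{\hat s,\bar\tau\}^2\big)^{1/2}+a_0. \tag{10}$$
This proves the first branch of the bound.

*A good encoder yields a small score.* Fix $\phi\in\Phi$, and put $x=\sqrt{H\varepsilon\kappa_\phi}$ and $y=\sqrt{H\kappa|A|J_{\rm T}(\phi)}$. We may assume $x,y\le1/2$. Let $B=\kappa_\phi/x\ge2\kappa_\phi$, and consider the weights
$$W(s,z)=\mathbf 1\{r_\phi(s)\le B\}\,\frac{w(s)\,\pi_{*,Z}(z|s)}{q_\phi(z|s)}.$$
By (6), $F_W$ is $F^{d^*,\pi_\phi}$ restricted to first coordinates with $r_\phi\le B$. Let $c\le\kappa_\phi$ attain the minimum that defines $\kappa_\phi$. The removed mass is
$$d^*(r_\phi>B)\le\frac{d^*((r_\phi-c)_+)}{B-c}\le\frac{2\kappa_\phi}{HB}=\frac{2x}H.$$

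The minimizing latent model averages $\mathcal T$ over fibers. So convexity gives
$$\mathbb E_{s\sim d^{\rm off}}\,h^2(P^{\pi_*}(s),P^{\pi_\phi}(s))\le|A|J_{\rm T}(\phi).$$
Lemma 7 with $h_2=0$ then yields $D(F^{d^*,\pi_\phi}|F^*)\le12y$. Since $|\nabla g|\le2H$ on the unit ball, $D(F_W|F^*)\le12y+4x$.

Also, $U(F_W,W)\le x+H\varepsilon B=2x$. By Lemma 10, both $D(\hat F_W|F_W)$ and $U(\hat F_W,W)$ are at most $2Xx$. Two applications of Lemma 6, starting from $\mathrm{Err}(F^*)=0$, give $\min\{1,\mathrm{Err}(\hat F_W)\}\lesssim y+Xx$. Consequently,
$$\min\{\hat s,1\}\lesssim Y+a_0+y+Xx.$$
Substitute this into (10) and minimize over $\phi$. ∎

### B.4 Proof of Theorem 4

It suffices to prove a lower bound of order $\min\{1,\tau,t\}$ for each of the four summands $t$ in $\Psi$. We then use the family of instances that corresponds to the largest one. Throughout, $|Z|=6$, and $c>0$ is a small universal constant. In particular, every $\Delta$ below is at most $1/40$.

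**Common structure.** There are $G=\lfloor|S|/5\rfloor$ blocks. Block $j$ has a decision state $x_j$ and four absorbing outcomes $(j,y)$, with $y\in\{\pm1\}^2$. Any remaining states are absorbing and have no initial or offline mass. At absorbing states, encoders are constant and the expert plays a fixed action.

Each action at $x_j$ has a vector $\theta\in[-1/4,1/4]^3$ and reaches $(j,y)$ with probability
$$p_\theta(y)=\tfrac14(1+\theta_1y_1+\theta_2y_2+\theta_3y_1y_2).$$
These distributions satisfy
$$D_{\rm TV}(p_\theta,p_{\theta'})\ge\tfrac12\|\theta-\theta'\|_\infty,\qquad D_{\rm KL}(p_\theta\|p_{\theta'})\le\chi^2(p_\theta\|p_{\theta'})\le4\|\theta-\theta'\|_2^2. \tag{11}$$
Let $\ell_j$ be the sup-norm distance between the learner's mean vector at $x_j$ and the expert's. We will always have $\mu(x_j)\ge1/(2G)$, so
$$\mathrm{Diff}(\hat\pi,\pi_*)\ge\frac1{8G}\sum_j\ell_j.$$

We put independent priors on the blocks and show that $\mathbb E\ell_j\gtrsim\Delta$. Fix a block and drop its index.

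Each block has a uniform hidden sign $v$. Suppose that flipping $v$, with all other parameters fixed, changes the law of the data by at most $1/200$ in KL divergence. By convexity and Pinsker's inequality, $\mathbb E|2\Pr(v=1\mid\text{data})-1|\le1/20$. So the posterior of $v$ lies in $[1/4,3/4]$ with probability at least $0.9$. On that event, for all real $a,b$ determined by the data,
$$\mathbb E\big[\,|av+b|\ \big|\ \text{data}\big]\ge|a|/2. \tag{12}$$
Here the data include the learner's internal randomness.

Two *steering actions*, labeled $\pm$, have vectors $(0,\pm1/4,-1/4)$.

**Family 1: the term $\sqrt{|S|/n}$.** Use only the steering actions, and let $\Phi$ contain just the encoder that separates them. Let $\mu$ be uniform on the decision states. The expert plays $\pm$ with probabilities $(1\pm v\Delta)/2$, so its mean vector is $(0,v\Delta/4,-1/4)$. Let $d^{\rm off}$ be the visitation distribution of the uniform policy. Then $w\le2$.

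Only the expert sample depends on $v$, and the KL divergence is $O(n\Delta^2/G)$. With $\Delta^2=c\min\{1,G/n\}$, (12) gives $\mathbb E\ell\gtrsim\Delta$.

**Family 2: the term $\sqrt{|S|/m_0}$.** Keep these actions and this expert, but in each block set
$$\mu(x)=\frac1{2G},\qquad \mu(y)=\frac{p_{(0,-\gamma v\Delta/4,0)}(y)}{2G}.$$
Then $d^*(y)=\mu(y)+\gamma\mu(x)p_{(0,v\Delta/4,-1/4)}(y)$, which does not depend on $v$. Set $d^{\rm off}=d^*$.

The sign affects only the expert's actions at $x$ and the initial states. The KL divergence is $O(\Delta^2(n/(HG)+m_0/G))$. Take $\Delta^2=c\min\{1,HG/n,G/m_0\}$ and apply (12).

**Structure shared by Families 3 and 4.** Let $\mu$ be uniform on the decision states. For an integer $Q\ge1$, the actions are:

- a special action $a^\circ$, with vector $(\Delta,v\Delta,1/4)$;
- $4Q$ *code actions*, each with first coordinate $\pm\Delta$, a known second coordinate, and third coordinate $1/4$;
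- $\lceil Q/(8\eta)\rceil$ copies of each steering action.

Since $\eta\le1/16$, we have $Q/(4\eta)\le|A|\le Q/\eta$. A fiber with at least $Q$ actions therefore has mass at least $\eta$. Call a code action *bad* if its first coordinate is $-\Delta$.

The expert plays $a^\circ$ with probability $1/2$. It plays fixed copies of the steering actions $\pm$ with probabilities $1/4\mp v\Delta$. Its mean vector is $(\Delta/2,0,0)$, so $d^*$ does not depend on the hidden parameters.

Give each decision state offline mass $1/(H\lambda G)$, and spread the remaining mass over the outcomes in proportion to $d^*$. Then $\kappa\le\|w\|_\infty=\lambda$. Put
$$M=\frac{m\eta}{H\lambda G}.$$
Each pair $(x,a)$ occurs at most $4M/Q$ times in expectation in the offline sample. The KL divergence from flipping $v$ is thus $O(\Delta^2(n/(HG)+M/Q))$. So (12) applies whenever
$$\Delta^2\le c\min\{1,\ HG/n,\ Q/M\}. \tag{13}$$

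Suppose the learner gives mass $p^\circ$ to $a^\circ$, total mass $p$ to the code actions, and mass $p_{\rm bad}$ to the bad ones. The three coordinates of its error are
$$\Delta(p^\circ+p-\tfrac12)-2\Delta p_{\rm bad},\qquad v\Delta p^\circ+b,\qquad \tfrac12(p^\circ+p-\tfrac12),$$
where $b$ is determined by the learner's policy. The first and third coordinates together imply $\ell\ge\Delta p_{\rm bad}$.

In both families we will establish the following property.

$(\ast)$ *With probability at least $0.8$, every code action has posterior probability at least $1/640$ of being bad.*

Given $(\ast)$ and (13), with probability at least $0.7$ every choice of policy satisfies
$$\mathbb E[\ell\mid\text{data}]\ge\max\Big\{\frac{\Delta p}{640},\ \frac{\Delta p^\circ}2,\ \frac12\Big|p^\circ+p-\frac12\Big|\Big\}\gtrsim\Delta. \tag{14}$$
The last step holds because $p\ge1/8$, or $p^\circ\ge1/8$, or $p^\circ+p\le1/4$.

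**Family 3: the term $\sqrt{H\lambda J}$.** Give every code action the vector $(-\Delta,0,1/4)$, so that $(\ast)$ is trivial. Let $\Phi$ contain a single encoder with three fibers at $x$: the two steering classes, and the code actions together with $a^\circ$. Using the code actions' transition law for the last fiber, (11) gives $|A|J_{\rm T}(\phi)\le20\Delta^2/(H\lambda)$.

Take $Q\ge M$ and $\Delta^2=c\min\{1,HG/n,H\lambda J\}$. The instances are admissible and (13) holds, so (14) gives the bound.

This family also proves the claim about latent cloning in Section 5. The encoder with four fibers that also separates $a^\circ$ is exact, and neither it nor its decoder depends on $v$. Cloning through it uses no offline samples. The argument above therefore applies with $M=0$, $Q=1$ and $\Delta^2=c\min\{1,HG/n\}$.

**Family 4: the term $\sqrt{H\lambda L/(\eta m)}$.** Put
$$k=\lfloor L/(4G)\rfloor,\qquad Q=k^2,\qquad N=2^k,\qquad \Delta^2=c\min\{1,\ HG/n,\ k/M\}.$$
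A large $C_0$ makes $k$ exceed any required universal constant. Condition (13) holds, and $k/M\gtrsim H\lambda L/(\eta m)$.

Index the code actions by $(i,\sigma,\sigma')\in\{1,\dots,Q\}\times\{\pm1\}^2$. A word $u\in\{\pm1\}^Q$ assigns them the vectors
$$(\sigma u_i\Delta,\ \sigma'\Delta,\ 1/4).$$
For each block, draw a codebook of $N$ independent uniform words $u^1,\dots,u^N$ and reveal it to the learner. The true word is $u^I$ for a uniform hidden index $I$.

For each choice of $(I,v)$ in all blocks, put into $\Phi$ the encoder that groups actions with equal vectors. This encoder is exact for its instance. At each decision state it has six fibers, each with at least $Q$ actions. Moreover, $\log|\Phi|\le G(k+1)\log2\le L/2$ and $|S|\log6\le L/2$. So the instances are admissible, and it remains to prove $(\ast)$.

Let $O$ be the offline sample with every entry blanked out except those at code actions of this block. Let $P_u$ be its law under the word $u$. Write $\mathbb E_u$ for an average over a fresh uniform word, and put
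$$\bar P=\mathbb E_uP_u,\qquad \Lambda(u)=P_u(O)/\bar P(O).$$
Given the codebooks and all the data, the posterior probability of $I=l$ is proportional to $\Lambda(u^l)$.

*Step 1: no coordinate is revealed under the uniform prior on words.* The likelihood factorizes over the coordinates of $u$. Let $R_i$ be the log-likelihood ratio of $u_i=1$ against $u_i=-1$.

Given the true word, $R_i$ is a sum of $m$ i.i.d. terms. A term vanishes unless its sample hits one of the four actions with index $i$, which has probability at most $16M/(Qm)$. Given a hit, the term has magnitude at most $3\Delta$. By (11), its conditional mean has magnitude at most $16\Delta^2$.

Take $t=\pm2\log Q$, so that $e^{3\Delta|t|}\le Q^{1/4}$. Using $e^z\le1+z+z^2e^{|z|}$ and $M\Delta^2\le k$, we get
$$\log\mathbb Ee^{tR_i}\le\frac{16M}Q\big(16\Delta^2|t|+9\Delta^2t^2Q^{1/4}\big)\lesssim\frac{\log^2k}{\sqrt k}.$$
For large $k$ this is at most $\log2$, and so $\Pr(|R_i|>1)\le4/Q^2$. Except with probability $4/Q\le0.05$, we therefore have
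$$\mathbb E_u\big[\Lambda(u)\mathbf 1\{u_i=\sigma\}\big]=\frac1{1+e^{-\sigma R_i}}\ge\frac14\qquad\text{for all }i,\sigma. \tag{15}$$

*Step 2: the likelihood ratio has a small second moment.* Let $B=\mathbb E_u\Lambda(u)^2$. The marginal law of $O$ is $\bar P$. By convexity of $z\mapsto1/z$ and (11),
$$\mathbb EB=\mathbb E\Lambda(u^I)=\mathbb E_u\sum_o\frac{P_u(o)^2}{\bar P(o)}\le\mathbb E_{u,u'}\sum_o\frac{P_u(o)^2}{P_{u'}(o)}\le\Big(1+\frac{256M\Delta^2}m\Big)^m\le\sqrt N.$$
The last inequality uses $M\Delta^2\le ck$ with $c$ small.

Given $I$ and $O$, the other $N-1$ words are independent and uniform. Hence $\mathbb E\sum_l\Lambda(u^l)\le N-1+\sqrt N\le2N$. By Markov's inequality, except with probability $0.1$,
$$B\le20\sqrt N\qquad\text{and}\qquad\sum_l\Lambda(u^l)\le40N. \tag{16}$$

*Step 3: the codebook reveals no coordinate.* Condition on $I$ and on a value of $O$ for which (15) holds and $B\le20\sqrt N$. For each $(i,\sigma)$, the sum
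$$\sum_{l\ne I}\Lambda(u^l)\mathbf 1\{u^l_i=\sigma\}$$
has mean at least $(N-1)/4$ and variance at most $(N-1)B$. By Chebyshev's inequality, all $2Q$ of these sums are at least $(N-1)/8$ except with probability $2560\,Q\sqrt N/(N-1)$. This is at most $0.05$ for large $k$.

Together with (16), this shows that with probability at least $0.8$, both signs of every coordinate have posterior probability at least $(N-1)/(320N)\ge1/640$. This is $(\ast)$.

The bound (14) holds for every choice of policy. So the Bayes risk, averaged over codebooks, is at least a constant times $\Delta$. Some fixed choice of codebooks has at least this Bayes risk, and that choice defines the required class $\Phi$. ∎
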